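# A short proof of the variance bound for unbiased MLMC gradient estimation in Bayesian experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give an elementary proof of a theorem of Goda, Hironaka, Kitade and Foster. The theorem says that their unbiased multilevel Monte Carlo (MLMC) estimator for the gradient of the expected information gain has finite second moment and finite expected cost. Our proof rests on exchanging samples between the two halves of the antithetic coupling, and needs only the Cauchy–Schwarz, Jensen and Chebyshev inequalities. It also gives more under the same assumptions. If the importance weights have a finite moment of order $u>2$, the mean squares of the multilevel corrections decay with exponent $\min(u-1,2)$ rather than $\min(u,4)/2$, with an explicit constant. A simple test case shows that this exponent is best possible.

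## 1. Introduction

In this paper we revisit the analysis of an unbiased gradient estimator used to optimize Bayesian experimental designs. Let $\theta$ be an unknown parameter with prior density $\pi_0$. An experiment with design $\xi\in\mathbb R^d$ produces an observation $Y=f_\xi(\theta,\epsilon)$, where the noise $\epsilon$ is independent of $\theta$. We write $\rho(Y\mid\theta,\xi)>0$ for the likelihood and $\rho(Y\mid\xi)=\int\rho(Y\mid\theta',\xi)\pi_0(\theta')\,\mathrm d\theta'$ for the marginal likelihood. A good design is one with a large *expected information gain* [11],

$$
U(\xi)=\mathbb E_{\theta,\epsilon}\big[\log\rho(f_\xi(\theta,\epsilon)\mid\theta,\xi)-\log\rho(f_\xi(\theta,\epsilon)\mid\xi)\big].
$$

The gradient of $U$ contains a ratio of two inner expectations, so a Monte Carlo estimate with a fixed inner sample size is biased in general. Goda, Hironaka, Kitade and Foster [6] removed the bias by combining an antithetic MLMC method [3] with the randomization of Rhee and Glynn [12]. Their main result [6, Theorem 3.1] assumes that the gradient of the log-likelihood is bounded and that the importance weights have a finite moment of order $u>2$. It states that the mean square of the level-$\ell$ correction is $O(2^{-\beta\ell})$ with $\beta=\min(u,4)/2$. Since $\beta>1$, the second moment and the expected cost of the estimator can both be made finite.

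The proof in [6, Appendix A] adapts an argument for scalar ratios due to Hironaka, Giles, Goda and Thom [8, Lemma 3.9], and these two papers are the closest to ours. Outside an exceptional event, that proof expands three ratios around their common limit. The six resulting remainder terms are estimated with Hölder's inequality and a Marcinkiewicz–Zygmund-type bound on the $u$-th moment of a sample mean [4, Lemma 1]. The same approach, with the same exponent, has been carried over to model evidence by Ishikawa and Goda [9, Theorem 3] and to variational Bayes by He, Xu and Wang [7, Theorem 3.2]. Related finite-variance results for latent variable models appear in [13].

Here we compare the two halves of the sample with each other, rather than with their limit. An exact identity bounds the correction by two normalized differences between the halves. Exchanging a pair of samples reverses the sign of one term in each difference and leaves the random normalization unchanged. The fourth moments of the differences can therefore be estimated by direct expansion, even when the weights have no fourth moment. This removes the remainder terms, the interpolation of exponents and the moment lemma.

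Several ingredients are borrowed. Sign symmetry is a classical tool for self-normalized sums, see Efron [2] and Giné, Götze and Mason [5], and our fourth-moment computation is the familiar one behind Khintchine's inequality [10]. The boundedness of self-normalized averages is exploited in [1, 6, 8], and a separate treatment of small denominators already occurs in [6, 8]. To the best of our knowledge, the use of this symmetry for the antithetic ratio correction is new, as is the resulting exponent.

Section 2 recalls the estimator and states the theorem. Section 3 gives a test case for which the exponent cannot be improved, and Section 4 contains closing remarks. The complete proof of the theorem is Appendix A, which uses no result from the papers cited above.

## 2. Monte Carlo gradient estimation

The constructions in this section are those of [6, Section 3]. The design $\xi$ is fixed, and $\nabla_\xi$ acts on every occurrence of $\xi$, including the one in $f_\xi$.

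### 2.1. Standard Monte Carlo

Let $q$ be an importance density which is positive wherever $\pi_0$ is, and which may depend on $(\theta,\epsilon)$. For $\theta'\sim q$, define the weight and the score by

$$
W(\theta')=\frac{\rho(f_\xi(\theta,\epsilon)\mid\theta',\xi)\,\pi_0(\theta')}{\rho(f_\xi(\theta,\epsilon)\mid\xi)\,q(\theta')},
\qquad
g(\theta')=\nabla_\xi\log\rho(f_\xi(\theta,\epsilon)\mid\theta',\xi).
$$

We suppress their dependence on $(\theta,\epsilon)$. The definition of the marginal likelihood gives

$$
\mathbb E[W\mid\theta,\epsilon]=1. \tag{2.1}
$$

Given $(\theta,\epsilon)$, draw $\theta'^{(1)},\dots,\theta'^{(M)}$ independently from $q$. Since $\nabla_\xi\rho=\rho\,\nabla_\xi\log\rho$, the standard estimator [6, (3.1)] of $\nabla_\xi U$ can be written as

$$
\psi_{\xi,M,q}=g(\theta)-\frac{\sum_{m=1}^M W(\theta'^{(m)})\,g(\theta'^{(m)})}{\sum_{m=1}^M W(\theta'^{(m)})}. \tag{2.2}
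$$

The marginal likelihood cancels from this ratio. As in [6], we take the weights to be almost surely positive, so that the ratio is defined.

### 2.2. Unbiased multilevel Monte Carlo

Let $M_\ell=M_02^\ell$ for a positive integer $M_0$. The antithetic corrections are $\Delta\psi_{\xi,0}=\psi_{\xi,M_0,q}$ and

$$
\Delta\psi_{\xi,\ell}=\psi_{\xi,M_\ell,q}-\frac{\psi^{(a)}_{\xi,M_{\ell-1},q}+\psi^{(b)}_{\xi,M_{\ell-1},q}}{2},\qquad \ell\ge1. \tag{2.3}
$$

All three terms share the same $(\theta,\epsilon)$. The terms marked $(a)$ and $(b)$ use the first and the second half, respectively, of the $M_\ell$ inner samples of the first term.

The MLMC estimator selects a level $\ell$ with probability $w_\ell>0$ and returns $\Delta\psi_{\xi,\ell}/w_\ell$. The cost $C_\ell$ of level $\ell$ is proportional to $M_\ell$. The estimator has finite second moment and finite expected cost exactly when

$$
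\sum_{\ell=0}^\infty\frac{\mathbb E\big[\|\Delta\psi_{\xi,\ell}\|_2^2\big]}{w_\ell}<\infty
\qquad\text{and}\qquad
\sum_{\ell=0}^\infty C_\ell w_\ell<\infty. \tag{2.4}
$$

We can now state our main result.

**Theorem 2.1.** *Suppose that, for some $0<\varrho_{\max}<\infty$ and some $u>2$,*

$$
\sup_{\theta,\theta',\epsilon}\|g(\theta')\|_\infty\le\varrho_{\max}
\qquad\text{and}\qquad
\mathbb E_{\theta\sim\pi_0,\,\theta'\sim q,\,\epsilon}[W^u]<\infty .
$$

*Put $\gamma=\min(u-1,2)$.*

1. *We have $\mathbb E[\|\Delta\psi_{\xi,\ell}\|_2^2]=O(2^{-\gamma\ell})$. More precisely, for every $\ell\ge1$,*

$$
\mathbb E\big[\|\Delta\psi_{\xi,\ell}\|_2^2\big]\le 60\,d\,\varrho_{\max}^2\,\mathbb E[W^{1+\gamma}]\left(\frac{8}{M_\ell}\right)^{\gamma}. \tag{2.5}
$$

2. *Both series in (2.4) converge whenever $w_\ell\propto2^{-\tau\ell}$ with $1<\tau<\gamma$.*

The proof is given in Appendix A.

**Remark 2.2.** The assumptions are exactly those of [6, Theorem 3.1]. That theorem asserts the order estimate in the first item, and the second item, with $\beta=\min(u,4)/2$ in place of $\gamma$. We have $\gamma>\beta$ for $2<u<4$ and $\gamma=\beta=2$ for $u\ge4$, so Theorem 2.1 contains it in full. In particular, three moments of the weights suffice for the exponent $2$, where four were required before.

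## 3. Simple test case

Let $\theta$ be uniform on $(0,1)$, let $\epsilon$ have the logistic density $\varphi(x)=e^{-x}/(1+e^{-x})^2$, and let $f_\xi(\theta,\epsilon)=\xi\theta+\epsilon$ with $\xi\in\mathbb R$. For $\kappa>1$, take the importance density $q(x)=cx^{1/\kappa}$ on $(0,1)$, where $c=1+1/\kappa$.

In this model $\rho(f_\xi(\theta,\epsilon)\mid\theta',\xi)=\varphi(\epsilon+\xi(\theta-\theta'))$. At the design $\xi=0$ we therefore have

$$
g(\theta')=(\theta'-\theta)\tanh(\epsilon/2),\qquad
W=\frac1{q(\theta')},\qquad
\mathbb P[W>t]=(ct)^{-1-\kappa}\quad(t\ge1). \tag{3.1}
$$

Thus the assumptions of Theorem 2.1 hold for every $2<u<1+\kappa$.

**Proposition 3.1.** *For this test case,*

$$
\liminf_{\ell\to\infty}\,2^{\min(\kappa,2)\ell}\,\mathbb E\big[|\Delta\psi_{0,\ell}|^2\big]>0 .
$$

The proof is given in Appendix B. For a given $u>2$, we may take $\kappa>u-1$ arbitrarily close to $u-1$. Hence no exponent larger than $\min(u-1,2)$ is valid under the assumptions of Theorem 2.1.

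## 4. Conclusion

We have derived the variance bound of [6] from one algebraic identity and the symmetry between the two halves of the inner sample. The argument gives an explicit constant and the optimal exponent, and it widens the range of admissible level distributions when $2<u<4$. It uses only that the inner estimator is a self-normalized average of a bounded function over conditionally i.i.d. samples. It therefore applies to other antithetic estimators of this form.

## Appendix A. Proof of Theorem 2.1

Fix $\ell\ge1$ and a coordinate $j\in\{1,\dots,d\}$, and put $n=M_\ell/2$. Up to and including (A.4), all expectations and probabilities are conditional on $(\theta,\epsilon)$. The pairs

$$
W_m=W(\theta'^{(m)}),\qquad G_m=g_j(\theta'^{(m)})/\varrho_{\max},\qquad 1\le m\le 2n,
$$

are then i.i.d., with $|G_m|\le1$ and, by (2.1), $\mathbb E[W_m]=1$. Write the total weights and the weighted averages of the two halves as

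$$
A=\sum_{i=1}^nW_i,\quad B=\sum_{i=1}^nW_{n+i},\quad
a=\frac1A\sum_{i=1}^nW_iG_i,\quad b=\frac1B\sum_{i=1}^nW_{n+i}G_{n+i},
$$

and let $S=A+B$. By (2.2) and (2.3), the $j$-th coordinate of $\Delta\psi_{\xi,\ell}$ is $\varrho_{\max}\Delta$, where

$$
\Delta=\frac{a+b}2-\frac{Aa+Bb}S .
$$

**Step 1: an identity.** Define $T=(A-B)/S$ and $V=(Aa-Bb)/S$. Substituting $A/S=(1+T)/2$ and $B/S=(1-T)/2$ gives

$$
\Delta=-T\,\frac{a-b}2,\qquad V=\frac{a-b}2+T\,\frac{a+b}2. \tag{A.1}
$$

Hence $\Delta=T^2(a+b)/2-TV$. Since $|a|,|b|\le1$,

$$
\Delta^2\le2T^4+2T^2V^2\le3T^4+V^4. \tag{A.2}
$$

**Step 2: exchanging samples.** For $1\le i\le n$, set

$$
D_i=\frac{W_iG_i-W_{n+i}G_{n+i}}S,\qquad r_i=\frac{W_i+W_{n+i}}S .
$$

Then $V=\sum_iD_i$, $|D_i|\le r_i$ and $\sum_ir_i=1$. Exchanging samples $i$ and $n+i$ preserves both $S$ and the joint law of the sample. It reverses the sign of $D_i$ and fixes every other $D_k$. Every monomial in $D_1,\dots,D_n$ with some odd exponent therefore has mean zero, and so

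$$
\mathbb E[V^4]=\sum_i\mathbb E[D_i^4]+3\sum_{i\ne k}\mathbb E[D_i^2D_k^2]
\le3\,\mathbb E\Big[\Big(\sum_ir_i^2\Big)^2\Big]
\le3\,\mathbb E\Big[\sum_ir_i^3\Big].
$$

The last step is the Cauchy–Schwarz inequality $(\sum_i r_i^2)^2\le(\sum_i r_i)(\sum_i r_i^3)$. Replacing every $G_m$ by $1$ gives the same bound for $\mathbb E[T^4]$. Since $r_i\le1$ and $\gamma\le2$, it follows from (A.2) that

$$
\mathbb E[\Delta^2]\le12\,\mathbb E\Big[\sum_ir_i^{1+\gamma}\Big]. \tag{A.3}
$$

**Step 3: the normalized weights.** The sum in (A.3) never exceeds $1$. Distinguishing the cases $S<n/2$ and $S\ge n/2$, we get

$$
\sum_ir_i^{1+\gamma}\le\mathbf 1_{\{S<n/2\}}+\Big(\frac4n\Big)^{1+\gamma}\sum_i\Big(\frac{W_i+W_{n+i}}2\Big)^{1+\gamma}.
$$

By convexity, the second term has expectation at most $4(4/n)^\gamma\,\mathbb E[W_1^{1+\gamma}]$. For the first term, $S<n/2$ forces both of the i.i.d. variables $A$ and $B$ to be less than $n/2$. Thus

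$$
\mathbb P[S<n/2]\le\mathbb P[A<n/2]^2\le\mathbb P[A<n/2]^\gamma
\le\Big(\frac{4\,\mathbb E[W_1^2]}n\Big)^\gamma
\le\Big(\frac4n\Big)^\gamma\mathbb E[W_1^{1+\gamma}].
$$

The third inequality is Chebyshev's, as $A$ has mean $n$ and variance at most $n\,\mathbb E[W_1^2]$. The fourth is Jensen's, for the convex function $x^\gamma$ and the probability measure $W_1\,\mathrm d\mathbb P$. Inserting these two bounds into (A.3) yields

$$
\mathbb E[\Delta^2]\le60\,(4/n)^\gamma\,\mathbb E[W_1^{1+\gamma}]. \tag{A.4}
$$

**The two assertions.** Multiply (A.4) by $\varrho_{\max}^2$, sum over $j$ and average over $(\theta,\epsilon)$. This gives (2.5), whose right-hand side is finite because $1+\gamma\le u$. At level zero, (2.2) gives $\|\Delta\psi_{\xi,0}\|_2^2\le4d\varrho_{\max}^2$. The first assertion follows.

If $w_\ell\propto2^{-\tau\ell}$, the terms of the two series in (2.4) are $O(2^{-(\gamma-\tau)\ell})$ and $O(2^{-(\tau-1)\ell})$, respectively. Both series converge for $1<\tau<\gamma$, which proves the second assertion. ∎

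## Appendix B. Proof of Proposition 3.1

We use the notation of Appendix A, now with $G_m=\theta'^{(m)}\in(0,1)$. By (A.1), $\Delta=T(b-a)/2$, which is unchanged if a constant is added to every $G_m$. Hence (3.1) gives $\Delta\psi_{0,\ell}=\tanh(\epsilon/2)\,\Delta$, with $\Delta$ independent of $\epsilon$. It suffices to show that both $n^2\mathbb E[\Delta^2]$ and $n^\kappa\mathbb E[\Delta^2]$ have a positive lower limit as $n\to\infty$. Note that $\mathbb E[W_1G_1]=1/2$, and that $\mathbb E[W_1^2]<\infty$ because $\kappa>1$.

By the central limit theorem and Slutsky's lemma, $\sqrt n\,(T,b-a)$ converges in distribution to a centered Gaussian vector. Its two variances, $\operatorname{Var}[W_1]/2$ and $2\,\mathbb E[W_1^2(G_1-1/2)^2]$, are positive. Thus $n\Delta$ converges in distribution to an almost surely nonzero random variable, and Fatou's lemma gives $\liminf_n n^2\mathbb E[\Delta^2]>0$.

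For the other bound, consider the disjoint events

$$
E_i=\{W_i>20n\}\cap\{A-W_i\le2n,\ B\le2n,\ b\ge2/5\},\qquad1\le i\le n.
$$

The second event in braces is independent of the first. Its probability does not depend on $i$ and tends to $1$ by the law of large numbers. By (3.1), $\mathbb P[E_i]\ge\frac12(20cn)^{-1-\kappa}$ for all large $n$.

On $E_i$ we have $G_i=(cW_i)^{-\kappa}\le1/20$, and hence

$$
a\le G_i+\frac{A-W_i}A\le\frac15,\qquad T\ge\frac{20-2}{20+2}\ge\frac12,\qquad \Delta\ge\frac1{20}.
$$

Summing over $i$ gives $\mathbb E[\Delta^2]\ge n\,(20cn)^{-1-\kappa}/800$ for all large $n$, as required. ∎
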